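# Importance Sampling Policy Evaluation with a Behavior Policy Estimated from an Arbitrary Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider off-policy evaluation when the behavior policy is estimated from the evaluation data. Regression importance sampling, which plugs in a maximum likelihood estimate, is known to have asymptotic variance at most that of importance sampling with the true behavior policy. We show that this guarantee depends on the regularity of the policy class: it can fail by an arbitrarily large factor for an analytic class that contains the behavior policy. We then give a corrected estimator for which the guarantee holds at every sample size, up to an additive remainder. The bound allows any finite policy class, misspecification, and unbounded importance weights. Its leading constant is one, and its other constant does not depend on the horizon. With $m$ trajectories, $N$ candidate policies that include the true one, and a bounded $r$-th moment of the weighted return, the remainder has order $(\log(mN)/m)^{1-1/r}$. A lower bound shows that the dependence on $N$ is optimal. For locally Lipschitz parametric classes, including neural networks, the estimator removes all first-order action sampling error without any condition on the Fisher information.

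## 1 Introduction

Before deploying a decision-making policy, one would like to know how much reward it will collect. Often the only evidence is a set of trajectories recorded under a different, *behavior* policy. Ordinary importance sampling (OIS) turns such trajectories into an unbiased estimate by weighting each return with a likelihood ratio.

Hanna, Niekum and Stone (2019) proposed *regression importance sampling* (RIS), which replaces the behavior policy in this ratio by a maximum likelihood estimate from the same data. Their main theoretical result is that RIS is consistent, with asymptotic variance at most that of OIS, when the policy class is smooth and contains the behavior policy. They left finite samples and misspecified classes open. Zhou et al. (2025) identified the limiting variance and bounded the remainder. Their parametric result requires a nonsingular Fisher information, bounded rewards, and action probabilities bounded away from zero.

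In this paper we ask whether the guarantee needs any structure in the policy class. For RIS it does (Proposition 1). For a corrected estimator it does not. In the simplest case, the behavior policy is one of $N$ arbitrary candidates and the weighted return is bounded by $\tau/2$. Our main result (Theorem 1) then gives

$$
\sqrt{\operatorname{MSE}}\ \le\ \sqrt{\operatorname{Var}(\operatorname{OIS})}+C\,\frac{\tau\log(8mN)}{m}
$$

for every sample size $m$ and every horizon, with a universal constant $C$. The estimator is not told which candidate generated the data.

The full theorem replaces OIS by the best of a given set of control variate estimators, so it keeps the variance reduction that motivates RIS. It also covers unbounded weights and misspecification. Theorem 2 shows that the term $\tau\log N/m$ is unavoidable.

## 2 Preliminaries

This section fixes the problem and recalls the guarantee that we strengthen.

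### 2.1 Notation

States and actions lie in standard Borel spaces. A trajectory is $H=(S_0,A_0,R_0,\dots,S_{L-1},A_{L-1},R_{L-1})$, its return is $g(H)$, and $H_t=(S_0,A_0,R_0,\dots,S_t)$ is the history before action $A_t$. A policy is a density $\pi(a\mid H_t)$ with respect to a fixed $\sigma$-finite measure on actions. We do not use the Markov property.

The data are $m$ independent trajectories $H^{(1)},\dots,H^{(m)}$ generated by $\pi_b$. The target is the expected return $v$ of a known policy $\pi_e$. Expectations are under $\pi_b$, and $\|\cdot\|_2$ is the $L^2$ norm. We write $[x]_\tau$ for $x$ clipped to $[-\tau,\tau]$.

### 2.2 Importance Sampling

OIS is the sample mean of the weighted return

$$
f(H)=g(H)\prod_{t=0}^{L-1}\frac{\pi_e(A_t\mid H_t)}{\pi_b(A_t\mid H_t)} .
$$

We assume throughout that $\pi_e$ vanishes wherever $\pi_b$ does and that $\mathbf E|f|<\infty$. Then $v=\mathbf Ef$. The estimator RIS($n$) replaces $\pi_b$ by the maximum likelihood policy in a class that conditions on $n$ steps of history.

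A sequence $u=(u_t(H_t,A_t))_{t<L}$ of square-integrable functions defines a *control variate*

$$
h_u=\sum_t\big(u_t-\mathbf E[u_t\mid H_t]\big).
$$

The terms of this sum are orthogonal. The orthogonal projection onto the space of control variates is

$$
\mathcal Pf=\sum_t\big(\mathbf E[f\mid H_t,A_t]-\mathbf E[f\mid H_t]\big).
$$

Thus $\sigma_*^2=\operatorname{Var}(f-\mathcal Pf)$ is the variance left after all action sampling error is removed. It is the efficiency bound when no Markov structure is assumed (Jiang and Li, 2016; Kallus and Uehara, 2020).

For a regular parametric class, the asymptotic variance of RIS($n$) is the variance of $f$ after removing its projection onto the scores of the class (Henmi et al., 2007; Zhou et al., 2025, Theorem 2). Scores are control variates, so

$$
\sigma_*^2\ \le\ \operatorname{Var}_A(\operatorname{RIS}(n))\ \le\ \operatorname{Var}(f). \tag{1}
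$$

The second inequality is Corollary 1 of Hanna et al. (2019).

## 3 Over-Correction in Regression Importance Sampling

That corollary lists two hypotheses: the class is twice differentiable, and it contains $\pi_b$. Its proof also relies, through Henmi et al. (2007), on the usual asymptotics of maximum likelihood. These can fail when the parameters are not identifiable, and the conclusion can fail with them.

**Proposition 1.** *For every $d\ge2$ there are a bandit with $d+2$ actions and a real-analytic policy class containing $\pi_b$ such that*

$$
m\operatorname{Var}(\operatorname{OIS})=1,\qquad \lim_{m\to\infty}m\operatorname{Var}(\operatorname{RIS})\ge\tfrac14(\sqrt d-1)^2 .
$$

The right side exceeds one for $d\ge10$. The proof is in Appendix A.

In this example, the class can fit noise unrelated to the reward only by also moving in the direction of the reward. Maximum likelihood therefore corrects the sampling error by far too much. A theorem for general classes requires a change to the estimator.

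## 4 Forecast-Corrected Importance Sampling

We now define *forecast-corrected importance sampling* (FIS). It takes three inputs:

- a finite policy class $\Pi$;
- a clipping level $\tau>0$;
- a finite set $\mathcal U$ of sequences $u$, containing $0$, such that $\sum_tu_t^2\le\tau^2$ on every trajectory.

The choice $\mathcal U=\{0\}$ suffices to compete with OIS. Put

$$
k=\log(8m|\Pi||\mathcal U|).
$$

We describe FIS for $\tau=1$. For general $\tau$, divide $g$ and all $u$ by $\tau$, and multiply the output by $\tau$.

Process the steps $(i,t)$ in order, one trajectory at a time. Let $\hat\pi_{it}$ be the mixture of the densities $\pi(\cdot\mid H_t^{(i)})$, $\pi\in\Pi$, with weights proportional to the likelihood of all earlier actions. If all likelihoods ever vanish, output $0$. This has probability zero under the hypotheses below. Define

$$
y_i=\Big[g(H^{(i)})\prod_t\frac{\pi_e(A^{(i)}_t\mid H^{(i)}_t)}{\hat\pi_{it}(A_t^{(i)})}\Big]_1,
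\qquad
\operatorname{FIS}=\frac1m\sum_{i=1}^m\Big(y_i-\sum_t(Q_{it}-V_{it})\Big).
$$

Here $Q_{it}\in[-1,1]$ is a forecast of $y_i$ made just after action $t$, and $V_{it}$ is its mean under $\hat\pi_{it}$. This is the form of a doubly robust estimator (Jiang and Li, 2016; Thomas and Brunskill, 2016). The new ingredient is the choice of forecasts.

### 4.1 Correcting Behavior Policy Estimation Error

We assume nothing about the environment, so the forecasts cannot be expected to be accurate. It will suffice that their errors are nearly uncorrelated with the error in $\hat\pi$. Since $\pi_b$ is unknown, we enforce this for every candidate policy, through a list of *tests*.

We drop the index $i$ where possible. For $\pi\in\Pi$, define

$$
b_t=\min\Big\{\frac{\hat\pi_t(A_t)}{\pi(A_t\mid H_t)},2\Big\}-1,\qquad
\beta_t=\sum_{s\le t}I_sb_s,\qquad I_t=\mathbf 1\{|\beta_{t-1}|\le1\},
$$

with $b_t=1$ if the denominator is zero. For $u\in\mathcal U$ and $B\in\{1,\dots,m\}$, define

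$$
x_t=u_t-\hat\pi u_t-Q_t+V_t,\qquad
Y_t=\sum_{s\le t}J_sx_s,\qquad J_t=\mathbf 1\{|Y_{t-1}|\le B\},
$$

where $\hat\pi u_t$ is the mean of $u_t$ over $A_t\sim\hat\pi_t$. Both sums start from zero in each trajectory and freeze after crossing their thresholds. Hence $|\beta_t|\le2$ and $|Y_t|\le B+4$.

A test is a sequence $X_{it}\in[-1,1]$ with $X_{i,-1}=0$, together with a weight $\omega$. We use four kinds.

| Kind | One test for each | $X_{it}$ | Weight |
|---|---|---|---|
| (a) | $\pi\in\Pi$ and sign | $\pm\beta_{it}/2$ | $e^{-k}$ |
| (b) | $\pi\in\Pi$ | $-(1-I_{it})Q_{it}$ | $e^{-k}$ |
| (c) | $j\le m$ | $-\mathbf 1\{i=j\}Q_{it}$ | $1/(2m)$ |
| (d) | pair $(u,B)$ | $Y_{it}/(B+4)$ | $e^{-k}$ |

The weights sum to at most one. Kind (a) controls the bias and kind (d) controls the variance. Kinds (b) and (c) limit how much the forecasts oscillate within a trajectory.

Each test has a score, which is a function of the not yet observed outcome $y\in[-1,1]$:

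$$
G_{it}(y)=G_{i-1}+\sum_{s\le t}(y-Q_{is})(X_{is}-X_{i,s-1})-y^2\max_{s\le t}X_{is}^2 .
$$

Here $G_0=0$ and $G_i=G_{i,L-1}(y_i)$. Let $\Phi_{it}(y)=\sum_{\text{tests}}\omega\,e^{G_{it}(y)/5}$. We choose the forecasts so that

$$
Q_{it}\in\operatorname*{arg\,max}_{y\in[-1,1]}\Phi_{it}(y),\qquad V_{it}=\hat\pi Q_{it}. \tag{2}
$$

This is a fixed-point condition, because $\Phi_{it}$ depends on $Q_{it}$ and $V_{it}$. Lemma 1 solves it with two nested one-dimensional searches and one independent coin flip. The mean in (2) includes the coin. By Jensen's inequality, averaging FIS over the coins gives a deterministic estimator with the same guarantees.

### 4.2 Theoretical Properties of FIS

We measure misspecification by

$$
\varepsilon^2=\min_{\pi\in\Pi}\mathbf E[\lambda_\pi+\lambda_\pi^2],\qquad
\lambda_\pi=\sum_t\log\frac{\pi_b(A_t\mid H_t)}{\pi(A_t\mid H_t)} .
$$

Thus $\varepsilon=0$ when $\pi_b\in\Pi$. With $f_\tau=[f]_\tau$, put

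$$
\sigma_u^2=\operatorname{Var}(f_\tau-h_u),\qquad \alpha_u=\|\mathcal Pf_\tau-h_u\|_2 .
$$

Orthogonality gives $\sigma_u^2=\operatorname{Var}(f_\tau-\mathcal Pf_\tau)+\alpha_u^2$. Clipping is 1-Lipschitz, so $\sigma_0^2\le\operatorname{Var}(f)$.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every environment, horizon, sample size and choice of inputs with $\varepsilon<\infty$, and for every $u\in\mathcal U$,*

$$
\|\operatorname{FIS}-v\|_2\le\frac{\sigma_u}{\sqrt m}+C\rho_u, \tag{3}
$$

$$
\Big\|\operatorname{FIS}-\frac1m\sum_i(f_\tau-\mathcal Pf_\tau)(H^{(i)})\Big\|_2\le\frac{\alpha_u}{\sqrt m}+C\rho_u, \tag{4}
$$

*where*

$$
\rho_u=\frac{\tau k}{m}+\mathbf E\big[|f|\mathbf 1\{|f|>\tau/2\}\big]+\varepsilon\alpha_u+\tau\varepsilon^2\log(2m).
$$

The proof occupies Appendices B and C. The leading term in (3) is the standard deviation of an estimator that knows $\pi_b$ and uses the control variate $h_u$. The size of $\Pi$ does not enter that term. The only term linear in $\varepsilon$ is multiplied by the approximation error of the control variate.

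**Theorem 2.** *Let $N\ge2$, $m\ge1$, $\tau>0$ and $p=\min\{1,(\log N)/m\}$. There are a class $\Pi$ of $N$ policies, a policy $\pi_e$, and $2N$ one-step problems satisfying $\pi_b\in\Pi$, $|f|\le\tau/2$ and $\Pr(f\ne0)\le p$, such that every estimator has root mean squared error at least $\tau p/34$ on one of them.*

On these problems OIS has standard deviation at most $\tau p/(2\sqrt{mp})$. When $mp$ is large, the lower bound is therefore a cost of not knowing $\pi_b$. Together, the two theorems determine how large a class can be before the guarantee is lost.

**Corollary 1.** *Fix $r>2$. Suppose $\pi_b\in\Pi$ and $\mathbf E|f|^r\le1$. With $\mathcal U=\{0\}$ and $\tau=2(m/k)^{1/r}$,*

$$
\|\operatorname{FIS}-v\|_2\le\sqrt{\operatorname{Var}(\operatorname{OIS})}+C(k/m)^{1-1/r}.
$$

*Moreover, a root mean squared error of at most $\sqrt{\operatorname{Var}(\operatorname{OIS})}+o(m^{-1/2})$ is attainable, uniformly over all such problems and all classes of size $N_m$, if and only if*

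$$
\log N_m=o\big(m^{(r-2)/(2r-2)}\big).
$$

Theorem 2 and Corollary 1 are proved in Appendix D.

### 4.3 FIS with Function Approximation

Because Theorem 1 allows misspecification, it applies to an infinite class through a finite net.

**Corollary 2.** *Let $\{\pi_\theta:\theta\in\Theta\}$ be a policy class with $\Theta\subseteq\mathbb R^d$ and $\pi_b=\pi_{\theta_0}$. Suppose that $|\lambda_{\pi_\theta}|\le F(H)\,|\theta-\theta_0|$ for $\theta\in\Theta$ near $\theta_0$, where $\mathbf EF^2<\infty$. There are inputs $(\Pi_m,\tau_m,\mathcal U_m)$, not depending on $\theta_0$ or on the transition and reward laws, for which $\operatorname{FIS}\to v$ in $L^2$. If also $\mathbf E|f|^r<\infty$ for some $r>2$, then*

$$
\sqrt m(\operatorname{FIS}-v)\Rightarrow\mathcal N(0,\sigma_*^2),\qquad m\operatorname{MSE}(\operatorname{FIS})\to\sigma_*^2 .
$$

The proof is in Appendix E. The corollary needs no differentiability, identifiability or interior point. It covers softmax and Gaussian policies computed by ReLU or tanh networks with bounded inputs, and it covers the class in Proposition 1. By (1), the limiting variance is at most that of every regular RIS($n$).

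## 5 Related Work

The benefit of estimating a known sampling distribution is classical in causal inference (Hirano et al., 2003) and Monte Carlo integration (Henmi et al., 2007). Hanna et al. (2019, 2021) brought it to sequential decisions.

Zhou et al. (2025) give the closest analysis of RIS. For regular parametric classes with one-step ratios bounded by $c$, their remainder in mean squared error scales as $c^{2L}m^{-3/2}$. They also treat sieve estimators with vanishing approximation error, under further regularity conditions. Theorem 1 has no regularity conditions on the class, and it depends on the actual tail of $f$ instead of a worst-case ratio.

For one-step problems, several authors have removed the first-order effect of one estimated nuisance function without modeling the other. Wang and Shah (2020) do so for sparse logistic propensities and arbitrary outcome regressions. Su et al. (2023) correct the bias of logistic inverse propensity weighting in growing dimension. Hirshberg and Wager (2021) treat the mirror problem, where the outcome class is given.

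Gu et al. (2026) and Gu (2026) consider black-box classes, chiefly in partially linear models. They obtain remainders made of a squared estimation error and a product of approximation errors, with matching lower bounds. The general shape of our remainder is thus known from that work. Our contribution is to attain it in sequential problems with no factor of the horizon, with the oracle's exact standard deviation as leading term, and with sharp dependence on the moments of the weighted return.

Choosing forecasts that defeat a mixture of tests is *defensive forecasting* (Vovk et al., 2005). Our tests are of multiaccuracy type (Hébert-Johnson et al., 2018). Noarov and Roth (2026) prove second-order guarantees for such tests when each outcome is forecast once. In Lemma 2 the forecast may be revised any number of times before the outcome is seen.

Online learning of the outcome model in a doubly robust estimator is studied by Lee and Ma (2024). Horizon-free Hellinger bounds for likelihood-based policy estimation appear in Foster et al. (2024). Proposition 1 uses the tangent cone analysis of Chernoff (1954), and Theorem 2 uses the standard chi-squared method for mixtures.

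## 6 Discussion and Future Work

Our guarantees concern FIS. Proposition 1 shows that they are false for RIS itself.

FIS does not remove the curse of horizon. The variance and tail of $f$ may be exponential in $L$, and $\sigma_*^2$ can exceed the efficiency bound that exploits Markov transitions. Theorem 1 says that estimating the behavior policy adds no further dependence on $L$.

The results are statistical, and we report no experiments. FIS enumerates $\Pi$ and assumes that its scalar searches are exact, so an efficient implementation for large classes remains open. Choosing $\tau$ from the data is also open. We have not shown that the two misspecification terms are optimal.

## 7 Conclusion

The variance guarantee for importance sampling with an estimated behavior policy can be freed from smoothness, identifiability, realizability and asymptotics, provided the plug-in estimator is corrected. For bounded weighted returns, not knowing which of $N$ policies generated the data costs an additive error of order $\tau\log(mN)/m$ at every horizon. The dependence on $N$ cannot be improved.

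## Appendix A: RIS Can Increase the Asymptotic Variance

*Proof of Proposition 1.* Let $\pi_b=\pi_e$ be uniform on $d+2$ actions, and use the inner product of $L^2(\pi_b)$. Take a deterministic reward $R$ with $\langle R,1\rangle=0$ and $\|R\|=1$. Then $v=0$ and $m\operatorname{Var}(\operatorname{OIS})=1$.

Let $E=\{1,R\}^\perp$, which has dimension $d$, and consider the closed cone

$$
\mathcal C=\{t(R+e):t\in\mathbb R,\ e\in E,\ \|e\|=1\}.
$$

The class consists of the policies $\pi_b(1+s)$ with $s=t(R+e)$ and $|t|\le t_0$. We take $t_0>0$ so small that $|s|\le1/2$ pointwise. Writing $t=t_0\sin\theta_0$ and using spherical coordinates for $e$ gives an analytic parameterization.

Write the empirical action distribution as $\pi_b(1+Z_m/\sqrt m)$. Then $Z_m$ has uniformly bounded fourth moments and converges in law to a standard Gaussian vector $Z=Z_1R+Z_E$ on $1^\perp$. By Skorokhod's representation we may assume almost sure convergence.

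With $w=\sqrt m\,s$, the log-likelihood ratio against $\pi_b$ is

$$
m\big\langle1+Z_m/\sqrt m,\ \log(1+w/\sqrt m)\big\rangle .
$$

It vanishes at $w=0$ and is at most $2\|Z_m\|\|w\|-c\|w\|^2$ for a constant $c>0$. So every maximizer satisfies $\|\hat w\|\le2\|Z_m\|/c$.

On bounded sets, the log-likelihood ratio converges uniformly to $\langle Z,w\rangle-\|w\|^2/2$. At $w=t(R+e)$ this limit equals $t(Z_1+\langle Z_E,e\rangle)-t^2$. Almost surely it has a unique maximizer $w_*$ on $\mathcal C$, and

$$
\langle R,w_*\rangle=\tfrac12\big(Z_1+\operatorname{sign}(Z_1)\|Z_E\|\big).
$$

Hence $\hat w\to w_*$, and

$$
\sqrt m\operatorname{RIS}=\Big\langle R,\frac{Z_m-\hat w}{1+\hat w/\sqrt m}\Big\rangle\ \longrightarrow\ \tfrac12\big(Z_1-\operatorname{sign}(Z_1)\|Z_E\|\big).
$$

The left side is bounded by a constant times $\|Z_m\|$, so its first two moments converge. The limit is symmetric. Its variance is $\frac14\mathbf E(\|Z_E\|-|Z_1|)^2$, which is at least $\frac14(\sqrt d-1)^2$ by the triangle inequality in $L^2$. ∎

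## Appendix B: The Forecasts Pass Every Test

In this appendix and the next, $\tau=1$. The notation $\lesssim$ hides universal constants. Put $\ell=\log(2m)\le k$.

**Lemma 1.** *Condition (2) can be met at every step, with $V_{it}$ chosen before $A_t^{(i)}$ is seen.*

*Proof.* Fix a test and let $X^*=\max_{s\le t}|X_{is}|\le1$. On $[-1,1]$ we have $|G_{it}'|\le3X^*$ and $G_{it}''=-2(X^*)^2$. Therefore $(G_{it}'/5)^2+G_{it}''/5\le0$, and $\Phi_{it}$ is concave.

Fix the past. For an action $a$ and candidate values $Q,V\in[-1,1]$, let $\Psi(a,Q,V)$ be the derivative of the resulting $\Phi_{it}$ at $y=Q$. The indicators $I_t$ and $J_t$ depend only on the past, so $\Psi$ is continuous in $(Q,V)$. By concavity, $Q$ maximizes $\Phi_{it}$ if

$$
Q=[Q+\Psi(a,Q,V)]_1 .
$$

This equation has a solution by the intermediate value theorem. Let $Q^-(a,V)$ and $Q^+(a,V)$ be its smallest and largest solutions. The solution set is closed in $(Q,V)$, so $Q^-$ is lower and $Q^+$ is upper semicontinuous in $V$. By Fatou's lemma, the same holds for their means $\mu^-(V)$ and $\mu^+(V)$ under $\hat\pi_{it}$.

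Let $V_{it}$ be the largest $V\in[-1,1]$ with $\mu^+(V)\ge V$. This set is closed and contains $-1$. We claim that $\mu^-(V_{it})\le V_{it}$. This is clear if $V_{it}=1$. Otherwise $\mu^-(V)\le\mu^+(V)<V$ for all $V>V_{it}$, and lower semicontinuity gives the claim.

Now choose between $Q^-(A_t,V_{it})$ and $Q^+(A_t,V_{it})$ with an independent coin whose bias makes the mean equal to $V_{it}$.

All these choices are measurable, because a Borel set with compact sections has a Borel projection (Kechris, 1995, Theorem 18.18). ∎

**Lemma 2.** *On every data set, every test satisfies*

$$
\sum_{i,t}(y_i-Q_{it})(X_{it}-X_{i,t-1})\le\sum_i\max_tX_{it}^2+5\log(1/\omega).
$$

*Proof.* At $y=Q_{it}$, the newest linear term of $G_{it}$ vanishes, and the subtracted quadratic term has not decreased. Thus

$$
\max_y\Phi_{it}(y)=\Phi_{it}(Q_{it})\le\Phi_{i,t-1}(Q_{it})\le\max_y\Phi_{i,t-1}(y).
$$

Here $\Phi_{i,-1}$ denotes the constant $\sum\omega e^{G_{i-1}/5}$. By induction, $\sum\omega e^{G_m/5}\le1$. So $G_m\le5\log(1/\omega)$ for each test, and the claim follows from $y_i^2\le1$. ∎

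Let $\Delta_t=Q_t-Q_{t-1}$, with $Q_{-1}=0$.

**Lemma 3.** *For every $i$ and every $\pi\in\Pi$,*

$$
\sum_t\Delta_{it}^2\lesssim\ell,\qquad
\sum_{j,t}(1-I_{jt})\Delta_{jt}^2\lesssim k+\#\{j:I_{j,L-1}=0\}.
$$

*Proof.* Suppose that in one trajectory $X_t=0$ for $t<\nu$ and $X_t=-Q_t$ for $t\ge\nu$, where $\nu<L$. For $t>\nu$,

$$
(y-Q_t)(X_t-X_{t-1})=\tfrac12\big[(Q_t-y)^2-(Q_{t-1}-y)^2+\Delta_t^2\big].
$$

After telescoping, this trajectory contributes at least $\frac12\sum_{t\ge\nu}\Delta_t^2-6$ to the left side of Lemma 2. It contributes at most $1$ to the right side. Apply this to the tests of kinds (c) and (b). ∎

## Appendix C: Finite-Sample Error Proof

We first control the estimated policy. We then bound the variance of an idealized estimator that knows $\pi_b$, and finally its distance from FIS.

### C.1 Definitions

Fix $u\in\mathcal U$ and a policy $\pi$ attaining $\varepsilon$. From now on, $b$, $\beta$ and $I$ refer to this $\pi$. Put

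$$
M=k+m\varepsilon^2\ge1,\qquad \bar f=[f]_1 .
$$

Almost surely, $\pi_b$, $\pi$ and $\hat\pi$ are positive at every observed action.

Within trajectory $i$, let $\mathbf E_t$ condition on all data and coins that precede $A_t$. Let $\mathbf E^i$ condition on the first $i-1$ trajectories and their coins. A *step variable* $\varphi_t$ is a function of the past, $A_t$ and the current coin. We write $\tilde\varphi_t=\varphi_t-\mathbf E_t\varphi_t$, and $\hat\pi\varphi_t$ for the mean of $\varphi_t$ when $A_t\sim\hat\pi_t$.

Let $D_t=\mathbf E[\bar f\mid H_t,A_t]-\mathbf E[\bar f\mid H_t]$, so that $\alpha_u^2=\sum_t\mathbf E(D_t-\tilde u_t)^2$. For a bounded step variable, conditioning on $A_t$ and the coin gives

$$
\mathbf E_t[(\bar f-Q_t)\tilde\varphi_t]=\mathbf E_t[(D_t-\tilde Q_t)\tilde\varphi_t]. \tag{5}
$$

With all densities taken at the current history, define

$$
\eta_t=\int(\sqrt{\pi_b}-\sqrt\pi)^2,\qquad
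\kappa_t=\eta_t+\int(\sqrt{\pi_b}-\sqrt{\hat\pi_t})^2\le4,\qquad K_i=\sum_t\kappa_{it},
$$

$$
a_t=\min\Big\{\frac{\pi(A_t\mid H_t)}{\pi_b(A_t\mid H_t)},2\Big\}-1 .
$$

We will use a standard inequality. For finitely many bounded $Z_j\ge0$ and increasing $\sigma$-fields $\mathcal F_j$,

$$
\Big\|\sum_j\mathbf E[Z_j\mid\mathcal F_j]\Big\|_2\le2\Big\|\sum_jZ_j\Big\|_2 . \tag{6}
$$

To see this, let $T_j$ be the partial sums on the left and $T$ the total. Then $\mathbf ET^2\le2\sum_j\mathbf E[T_jZ_j]\le2\|T\|_2\|\sum_jZ_j\|_2$.

### C.2 The Estimated Behavior Policy

**Lemma 4.** *We have $\mathbf E^i\sum_t\eta_{it}\le\varepsilon^2$ and $\|\sum_iK_i\|_2\lesssim M$.*

*Proof.* Squared Hellinger distance is at most KL divergence. So the chain rule gives $\mathbf E^i\sum_t\eta_{it}\le\mathbf E\lambda_\pi\le\varepsilon^2$.

Let $q$ be either $\pi$ or $\hat\pi$, and put $d_{it}=\int(\sqrt{\pi_b}-\sqrt q)^2$. Then $\mathbf E_t\sqrt{(q/\pi_b)(A_t)}=1-d_{it}/2\le e^{-d_{it}/2}$. Iterating,

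$$
\mathbf E\exp\Big(\tfrac12\sum_{i,t}d_{it}-\tfrac12\sum_{i,t}\log\frac{\pi_b}{q}(A_t^{(i)})\Big)\le1 .
$$

Hence $\sum d_{it}$ exceeds $\sum\log(\pi_b/q)$ by at most a variable whose $L^2$ norm is $O(1)$.

The product of all the $\hat\pi_{it}(A_t^{(i)})$ is the average likelihood over $\Pi$. It is at least the likelihood of $\pi$ divided by $|\Pi|$. For both choices of $q$, therefore,

$$
\sum_{i,t}\log\frac{\pi_b}{q}(A_t^{(i)})\le\log|\Pi|+\sum_i\lambda_\pi(H^{(i)}).
$$

The last sum has $L^2$ norm at most $m\varepsilon^2+\sqrt{m\varepsilon^2}\lesssim M$. ∎

Lemma 4 has two consequences. In the first, the $\xi_{it}$ are step variables. In the second, $\xi_i$ is determined by the first $i$ trajectories and their coins.

$$
|\mathbf E_t\xi_{it}|+\mathbf E_t\xi_{it}^2\lesssim\kappa_{it}\quad\Longrightarrow\quad\Big\|\sum_{i,t}\xi_{it}\Big\|_2\lesssim M, \tag{7}
$$

$$
|\mathbf E^i\xi_i|+\mathbf E^i\xi_i^2\lesssim\mathbf E^iK_i\quad\Longrightarrow\quad\Big\|\sum_i\xi_i\Big\|_2\lesssim M. \tag{8}
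$$

In each case, the sum of conditional means is controlled by Lemma 4 and (6). What remains is a martingale with second moment $O(M)$.

**Lemma 5.** *We have $|\mathbf E_ta_t|+\mathbf E_ta_t^2\lesssim\eta_t$ and $|\mathbf E_tb_t|+\mathbf E_tb_t^2\lesssim\kappa_t$. For every step variable with $|\varphi|\le6$,*

$$
\big|\hat\pi\varphi-\mathbf E_t\varphi-\mathbf E_t[(a_t+b_t)\varphi]\big|\lesssim\kappa_t, \tag{9}
$$

$$
|\hat\pi\varphi-\mathbf E_t\varphi|\lesssim\sqrt{\kappa_t\,\mathbf E_t\varphi^2}+\kappa_t . \tag{10}
$$

*Proof.* Fix an action, and let $p_0,p_1,p_2$ be the values of $\pi_b,\pi,\hat\pi_t$ there. Put $\delta=(\sqrt{p_0}-\sqrt{p_1})^2+(\sqrt{p_0}-\sqrt{p_2})^2$. We claim that

$$
p_0(a_t^2+b_t^2)+|p_2-p_0(1+a_t+b_t)|\lesssim\delta .
$$

Suppose that $p_0>0$ and $p_1,p_2\in[3p_0/4,4p_0/3]$. Then neither ratio is capped, so $p_2=p_0(1+a_t)(1+b_t)$. Also $p_0(a_t^2+b_t^2)\lesssim\delta$, and the claim follows. In every other case $\delta\gtrsim p_0+p_1+p_2$, and the claim follows from $|a_t|,|b_t|\le1$.

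The same argument gives $p_0a_t^2+|p_1-p_0(1+a_t)|\lesssim(\sqrt{p_0}-\sqrt{p_1})^2$.

Integrating over actions proves the bounds for $a_t$, the bound on $\mathbf E_tb_t^2$, and (9). Taking $\varphi=1$ in (9) bounds $|\mathbf E_tb_t|$. Cauchy–Schwarz and (9) give (10). ∎

Let $\chi(x)=\min\{x^2,|x|\}$. For one trajectory, put $\bar a=\sum_tI_ta_t$ and $\bar b=\beta_{L-1}$, and define

$$
\Gamma=\sum_tI_t(a_t^2+b_t^2)+\chi\Big(\max_t\Big|\sum_{s\le t}I_sa_s\Big|\Big)+\chi\Big(\max_t|\beta_t|\Big).
$$

**Lemma 6.** *We have $\|\sum_i\Gamma_i\|_2\lesssim M$. Moreover, almost surely in each trajectory,*

$$
(y-\bar f)^2+|y-\bar f||\bar a|+\max_t\beta_t^2+\mathbf 1\{I_{L-1}=0\}\lesssim\Gamma, \tag{11}
$$

$$
|y(1+\bar a+\bar b)-\bar f|\lesssim\Gamma+\mathbf 1\{|f|>1/2\}. \tag{12}
$$

*Proof.* The first term of $\Gamma$ is handled by (7) and Lemma 5. For the other two, let $\xi_t$ be $I_ta_t$ or $I_tb_t$, and let $Z_i=\max_t|\sum_{s\le t}\tilde\xi_{is}|$. Since $\chi(x+x')\le4\chi(x)+4|x'|$, Lemma 5 gives

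$$
\chi\Big(\max_t\Big|\sum_{s\le t}\xi_{is}\Big|\Big)\lesssim\chi(Z_i)+K_i .
$$

Both $\chi(Z_i)$ and $\chi(Z_i)^2$ are at most $Z_i^2$. Doob's inequality gives $\mathbf E^iZ_i^2\lesssim\mathbf E^iK_i$. Now (8) and Lemma 4 prove the first assertion.

Let $c_0>0$ be a small universal constant, and suppose that $\Gamma\le c_0$. Then every $I_t$ equals one and no ratio is capped. So

$$
\Lambda:=\prod_t\frac{\hat\pi_t}{\pi_b}(A_t)=\prod_t(1+a_t)(1+b_t)=1+\bar a+\bar b+O(\Gamma),
$$

where $|\bar a|,\max_t|\beta_t|\le\sqrt\Gamma$ and $\Lambda\ge1/2$.

We have $y=[f/\Lambda]_1$, and $x\mapsto[fe^x]_1$ is 1-Lipschitz. Hence $|y-\bar f|\lesssim\sqrt\Gamma$, which proves (11). If $|f|\le1/2$, then $y\Lambda=\bar f$, which proves (12). If $|f|>1/2$, the left side of (12) is bounded by a constant.

If instead $\Gamma>c_0$, both left sides are at most a constant times $1+|\bar a|$. This is $O(\Gamma)$, because $|\bar a|\le1+\Gamma$. ∎

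### C.3 Variance of the Learned Control Variate

**Lemma 7.** *Let $W=\sum_{i,t}\mathbf E(D_{it}-\tilde Q_{it})^2$. Then $W\le m\alpha_u^2+C\ell M$.*

*Proof.* Let $z_t=u_t-\Delta_t$ and $\zeta_t=\mathbf E_t\tilde z_t^2$. Then $|z_t|\le3$ and $\tilde z_t=\tilde u_t-\tilde Q_t$. By Lemma 3, $\sum_tz_t^2\lesssim\ell$. The increments in the tests of kind (d) are

$$
x_t=z_t-\hat\pi z_t=\tilde z_t+e_t,\qquad |e_t|\lesssim\sqrt{\kappa_t\zeta_t}+\kappa_t, \tag{13}
$$

by (10) applied to $\tilde z_t$.

We use the test with $B=\lceil C_1\ell\rceil$, where $C_1$ is a large universal constant. If $B>m$, then $m$ is bounded by a universal constant, and Lemma 3 gives $W\lesssim m\ell\lesssim\ell$. So assume $B\le m$.

*Step 1: the test rarely freezes.* We use $e^{x-x^2}\le1+x$ for $|x|\le1/2$, and $e^{-x}\le1-x/2$ for $0\le x\le1$. These show that

$$
\exp\sum_{s\le t}\Big(\pm\frac{\tilde z_s}6-\frac{z_s^2}{36}\Big)
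\qquad\text{and}\qquad
\exp\sum_{s\le t}\Big(\frac{\mathbf E_sz_s^2}{18}-\frac{z_s^2}9\Big)
$$

are supermartingales starting at one. By Ville's inequality, all three stay below $m$ with probability at least $1-3/m$. On that event,

$$
\max_t\Big|\sum_{s\le t}\tilde z_s\Big|+\sum_t\zeta_t\lesssim\ell .
$$

If also $K_i\le1$, then by (13) all partial sums of $x_t$ are $O(\ell)$. For large $C_1$ the test then does not freeze. Markov's inequality gives

$$
\sum_i\Pr(J_{i,L-1}=0)\le3+\sum_i\mathbf EK_i\lesssim M .
$$

*Step 2: frozen steps contribute little.* The $D_t$ are among the increments of a martingale bounded by one. Conditioning at the first step with $J_t=0$ gives $\mathbf E\sum_t(1-J_t)D_t^2\le\Pr(J_{L-1}=0)$. Also, by Lemma 3,

$$
\mathbf E\sum_t(1-J_t)\tilde Q_t^2\le\mathbf E\sum_t(1-J_t)\Delta_t^2\lesssim\ell\,\Pr(J_{L-1}=0).
$$

On the remaining steps we use the identity $(D-\tilde Q)^2-(D-\tilde u)^2=2(D-\tilde Q)\tilde z-\tilde z^2$. Altogether,

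$$
W\le m\alpha_u^2+2W_1-W_2+C\ell M, \tag{14}
$$

where $W_1=\sum_{i,t}\mathbf E[J(D-\tilde Q)\tilde z]$ and $W_2=\sum_{i,t}\mathbf E[J\zeta]$.

*Step 3: apply the test.* Let $Y_i^*=\max_t|Y_{it}|$. Lemma 2 gives

$$
\sum_{i,t}J(y-Q)x\le\frac1B\sum_i(Y_i^*)^2+25Bk .
$$

Replacing $y$ by $\bar f$ changes the contribution of a trajectory by at most $|y-\bar f|Y^*\le(Y^*)^2/B+B(y-\bar f)^2$. Take expectations and use (5), (13) and Lemma 6. This gives

$$
W_1\le\frac2B\sum_i\mathbf E(Y_i^*)^2+CBM+2\sum_{i,t}\mathbf E[J|e|].
$$

Now $Y^*\le\max_t|\sum_{s\le t}J_s\tilde z_s|+\sum_tJ_t|e_t|$, and also $Y^*\le5B$. Considering which of the two summands is larger,

$$
(Y^*)^2\le4\max_t\Big|\sum_{s\le t}J_s\tilde z_s\Big|^2+10B\sum_tJ_t|e_t| .
$$

By (13) and Cauchy–Schwarz, $\sum_{i,t}\mathbf E[J|e|]\lesssim\sqrt{MW_2}+M$. Doob's inequality now yields

$$
W_1\le C\big(W_2/B+\sqrt{MW_2}+BM\big),
$$

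where $C$ does not depend on $C_1$. Choose $C_1$ so that $2C/B\le1/2$. Then $2W_1-W_2\lesssim BM\lesssim\ell M$, and (14) completes the proof. ∎

### C.4 Error Proof

By the definition of FIS,

$$
m\operatorname{FIS}=\sum_i(\bar f-\mathcal P\bar f)(H^{(i)})+\sum_{i,t}(D_{it}-\tilde Q_{it})+\mathcal R, \tag{15}
$$

where

$$
\mathcal R=\sum_i\Big(y_i-\bar f(H^{(i)})+\sum_t(V_{it}-\mathbf E_tQ_{it})\Big).
$$

**Lemma 8.** $\ \|\mathcal R\|_2\lesssim M+m\varepsilon^2\ell+m\varepsilon\alpha_u+m\Pr(|f|>1/2)$.

*Proof.* The contribution of one trajectory to $\mathcal R$ is exactly $T_1+\dots+T_6$, where

$$
\begin{aligned}
T_1&=y(1+\bar a+\bar b)-\bar f, &
T_2&=-(y-\bar f)\bar a,\\
T_3&=-\sum_tI_t(y-Q_t)b_t, &
T_4&=\sum_tI_t\big[V_t-\mathbf E_tQ_t-(a_t+b_t)Q_t\big],\\
T_5&=\sum_t(1-I_t)(V_t-\mathbf E_tQ_t), &
T_6&=-\sum_tI_t(\bar f-Q_t)a_t .
\end{aligned}
$$

We bound the $L^2$ norm of the sum of each term over trajectories.

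*Terms 1 and 2.* A binomial variable with mean $\mu$ has $L^2$ norm at most $\mu+\sqrt\mu$. So Lemma 6 gives the bound $O(M+m\Pr(|f|>1/2))$.

*Term 3.* The two tests of kind (a) give $|\sum_iT_3|\lesssim k+\sum_i\max_t\beta_{it}^2$. By Lemma 6, the norm is $O(M)$.

*Term 4.* Since $V_t=\hat\pi Q_t$, Lemma 5 shows that each summand satisfies the hypothesis of (7). The norm is $O(M)$.

*Term 5.* We have $V_t-\mathbf E_tQ_t=\hat\pi\Delta_t-\mathbf E_t\Delta_t$. By (10), its absolute value is $O(\mathbf E_t\Delta_t^2+\kappa_t)$. By (6) and Lemmas 3 and 6,

$$
\Big\|\sum_{i,t}(1-I)\,\mathbf E_t\Delta^2\Big\|_2\le2\Big\|\sum_{i,t}(1-I)\Delta^2\Big\|_2\lesssim M .
$$

With Lemma 4, the norm is $O(M)$.

*Term 6.* Replacing $a_t$ by $\tilde a_t$ costs $O(\sum_iK_i)$. It remains to bound the sum of

$$
Z_i=\sum_tI_t(\bar f-Q_t)\tilde a_t
=\bar f\sum_tI_t\tilde a_t-\sum_tI_tQ_{t-1}\tilde a_t-\sum_tI_t\Delta_t\tilde a_t .
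$$

The first two sums on the right are martingales. By Lemmas 4 and 5, their second moments are $O(\varepsilon^2)$. By Cauchy–Schwarz and Lemma 3, the square of the third sum is $O(\ell\sum_t\tilde a_t^2)$. Hence $\mathbf EZ_i^2\lesssim\ell\varepsilon^2$, and

$$
\Big\|\sum_i(Z_i-\mathbf E^iZ_i)\Big\|_2\lesssim\sqrt{m\varepsilon^2\ell}\le1+m\varepsilon^2\ell .
$$

By (5), $\mathbf E^iZ_i=\mathbf E^i\sum_tI_t(D_t-\tilde Q_t)\tilde a_t$. Conditional Cauchy–Schwarz and Lemmas 4 and 5 give

$$
\Big|\sum_i\mathbf E^iZ_i\Big|^2\lesssim m\varepsilon^2\sum_i\mathbf E^i\sum_t(D_{it}-\tilde Q_{it})^2 .
$$

Taking expectations and using Lemma 7,

$$
\Big\|\sum_i\mathbf E^iZ_i\Big\|_2\lesssim\sqrt{m\varepsilon^2W}\lesssim m\varepsilon\alpha_u+\sqrt{m\varepsilon^2\ell M}\le m\varepsilon\alpha_u+m\varepsilon^2\ell+M .\qquad∎
$$

*Proof of Theorem 1.* By scaling, we may take $\tau=1$. Lemma 8 and Markov's inequality give $\|\mathcal R\|_2\lesssim m\rho_u$.

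The middle sum in (15) is a martingale with second moment $W$. By Lemma 7, $\sqrt W\le\sqrt m\,\alpha_u+CM$. Since $M\lesssim m\rho_u$, this proves (4).

The conditional expectation of the first sum in (15) does not change when an action and its coin are revealed. So the first two sums are uncorrelated. Their total has mean $m\mathbf E\bar f$ and variance

$$
m\operatorname{Var}(\bar f-\mathcal P\bar f)+W\le m\sigma_u^2+CM^2 .
$$

Finally, $|\mathbf E\bar f-v|\le\mathbf E[|f|\mathbf 1\{|f|>1\}]\le\rho_u$. The triangle inequality gives (3). ∎

## Appendix D: The Remainder Is Necessary

*Proof of Theorem 2.* The state $s$ is the zero vector with probability $1-p$. Otherwise it is uniform on $\{-1,1\}^N$. The actions are $0$ and $1$. Let $\pi_e$ always choose action $1$, and let

$$
\pi_j(1\mid s)=\tfrac12+\tfrac14s_j,\qquad j=1,\dots,N .
$$

The reward is zero unless $s\ne0$ and $A=1$. In that case it is $\tau Y/8$ with $Y\in\{-1,1\}$.

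Problem $(j,\varsigma)$, where $\varsigma\in\{-1,1\}$, has $\pi_b=\pi_j$. For $s\ne0$, its outcomes have the following conditional probabilities. The last row defines a reference law $P_0$, which has the same state distribution and uniform actions at $s=0$.

| | $A=0$ | $A=1,\ Y=\varsigma$ | $A=1,\ Y=-\varsigma$ |
|---|---|---|---|
| Problem $(j,\varsigma)$ | $\frac12-\frac14s_j$ | $\frac14(1+s_j)$ | $\frac14$ |
| $P_0$ | $\frac12$ | $\frac14$ | $\frac14$ |

Then $|f|\le\tau/2$ and $\Pr(f\ne0)\le p$. Also $\mathbf E[Y\mid s,A=1]=\varsigma s_j/(2+s_j)$, whose average over the cube is $-\varsigma/3$. So $v=-\varsigma\tau p/24$.

The likelihood ratio of one observation with respect to $P_0$ is $1+s_j\varphi$, where $\varphi$ equals $-\frac12$, $1$ and $0$ in the three columns. Therefore

$$
\mathbf E_{P_0}[(1+s_j\varphi)(1+s_{j'}\varphi)]=1+\tfrac38p\,\mathbf 1\{j=j'\}.
$$

Let $\bar P_\varsigma$ be the law of the data when $j$ is drawn uniformly. Since $mp\le\log N$, its chi-squared divergence from $P_0^m$ is

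$$
\frac{(1+3p/8)^m-1}{N}\le\frac{\sqrt N-1}{N}\le\frac14 .
$$

Each $\bar P_\varsigma$ is thus within total variation distance $1/4$ of $P_0^m$. It follows that $\int\min(d\bar P_1,d\bar P_{-1})\ge1/2$.

Any estimate has squared errors under the two signs that sum to at least $2(\tau p/24)^2$. So the mean squared error, averaged over the $2N$ problems, is at least $\frac12(\tau p/24)^2\ge(\tau p/34)^2$. ∎

*Proof of Corollary 1.* The tail term in $\rho_0$ is at most $(\tau/2)^{1-r}=(k/m)^{1-1/r}$. So (3) gives the stated bound. The remainder is $o(m^{-1/2})$ when $\log N_m=o(m^{(r-2)/(2r-2)})$.

For the converse, apply Theorem 2 with $\tau=2p^{-1/r}$. Then $\mathbf E|f|^r\le1$, and every estimator has error at least $p^{1-1/r}/17$ on some problem. OIS has standard deviation at most $p^{1-1/r}/\sqrt{mp}$ on all of them.

Suppose that $\log N_m\ge c\,m^{(r-2)/(2r-2)}$ along a subsequence, for some $c>0$. Then $mp\to\infty$, and $\sqrt m\,p^{1-1/r}$ stays bounded away from zero. The excess error is therefore not $o(m^{-1/2})$. ∎

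## Appendix E: Asymptotic Variance Proof

*Proof of Corollary 2.* Divide $[-m,m]^d$ into cubes of side $1/m$. Let $\Pi_m$ contain one policy from each cube that meets $\Theta$, and set $\tau_m=\sqrt m/\log^2(2m)$.

For each $t$, fix a countable algebra that generates the Borel sets of $(H_t,A_t)$. Enumerate the sequences $u$ whose components are rational simple functions on these algebras. Such functions are dense in $L^2$ under every probability law. Let $\mathcal U_m$ contain $0$ and those of the first $m$ sequences that satisfy $\sum_tu_t^2\le\tau_m^2$ everywhere.

Then $k=O(\log m)$, and the Lipschitz condition gives $\varepsilon^2=O(1/m)$. Hence

$$
\frac{\tau_mk}{m}+\tau_m\varepsilon^2\log(2m)=o(m^{-1/2}).
$$

Since $\alpha_0\le\sigma_0\le\tau_m$ and $\mathbf E|f|<\infty$, inequality (3) with $u=0$ shows that $\operatorname{FIS}\to v$ in $L^2$.

Now suppose that $\mathbf E|f|^r<\infty$ with $r>2$. The tail term is $O(\tau_m^{1-r})=o(m^{-1/2})$. Every enumerated sequence eventually belongs to $\mathcal U_m$, and $f_{\tau_m}\to f$ in $L^2$. So $\min_{u\in\mathcal U_m}\alpha_u\to0$, and for the minimizing $u$ the right side of (4) is $o(m^{-1/2})$.

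Replacing $f_{\tau_m}$ by $f$ in (4) changes the sample average, in $L^2$, by at most

$$
\frac{\|f-f_{\tau_m}\|_2}{\sqrt m}+|\mathbf E(f-f_{\tau_m})|=o(m^{-1/2}).
$$

Thus FIS is within $o(m^{-1/2})$, in $L^2$, of the sample mean of $f-\mathcal Pf$. That variable has mean $v$ and variance $\sigma_*^2$. This gives the limit of the mean squared error, and the central limit theorem gives the limit law. ∎
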